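# The Cost of All-to-All Transfer between Polynomial Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

All-to-all condition transfer moves a sample between conditional distributions by optimal transport, in the hope that the condition changes and little else does. When the condition is a continuous property $C=g(X)$ of the sample, the conditional distributions are mutually singular, and transport–entropy inequalities give no direct bound on the displacement. We prove such a bound for every polynomial map $g:\mathbb R^n\to\mathbb R^k$ of degree $m$, with no assumption on its coefficients. For data satisfying Talagrand's inequality with constant $K$ and having noise level $\sigma$, the mean pairwise cost is $O(Kkm\log(2nK/\sigma^2))$. This is optimal up to a constant whenever $K/\sigma^2$ exceeds a fixed polynomial in $n$ and the bound is below the trivial order $Kn$. For Gaussian data the cost is $O(km\log(2km))$ in every dimension, and for a scalar condition its exact worst-case order is $m^{2/3}$. The main step is an entropy bound obtained by following the fibers of $g$ into complex space.

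## 1 Introduction

Conditional generative models are often used to edit a given object. A chemist, for instance, wants to change one property of a molecule and keep the rest of its structure. Optimal transport (OT) is a natural tool for this task, because it reaches the target distribution with the least displacement.

Ikeda, Koyama, Zhang, Hayashi and Fukumizu [1] introduced A2A-FM, a flow-matching method whose couplings converge to the OT between pairs of conditional distributions. Their motivating case is a continuous property $C=g(X)$. They suggest that the method succeeds partly because $X$ can be written as a function of $C$ and an independent remainder, which the transport may leave intact.

This raises a question that comes before any algorithm: **is the least displacement actually small?** For standard Gaussian data in $\mathbb R^n$, discarding the sample and drawing a new one costs $2n$. A linear condition in $\mathbb R^k$ can be changed at cost at most $2k$. On the other hand, a smooth scalar function that takes distinct constant values on many small cubes almost determines $X$. For such a condition, OT is hardly better than resampling.

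We show that bounded algebraic degree rules this out. Rounding the condition does not suffice to prove it. The map $(x_1,\,x_1^2+\varepsilon q(x))$ has the same fibers as $(x_1,q(x))$ for every $\varepsilon>0$, so information can hide in arbitrarily late digits of $C$.

Our contributions are the following.

- We bound the all-to-all cost for arbitrary polynomial conditions, and we give a matching lower bound. The data may be the noisy output of any Lipschitz generator.
- We prove that $k$ exact polynomial measurements of degree $m$ carry only $km$ times a logarithmic amount of information about a slightly perturbed copy of the data.
- For Gaussian data we remove the dimension entirely, and we find the sharp exponent $2/3$ for scalar conditions.

## 2 Preliminaries

Let $X\sim\mu$ take values in $\mathbb R^n$ and have a finite second moment. Let $g:\mathbb R^n\to\mathbb R^k$ have polynomial components of degree at most $m$, where $m\ge1$. We write $C=g(X)$, $D=km$, and $P_c$ for the law of $X$ given $C=c$.

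The standard Gaussian measure is $\gamma_n$. The vectors $Z,Z'$ are standard Gaussian, independent of each other and of $X$. The letters $A$ and $a$ denote positive universal constants that may change from line to line.

### 2.1 Pairwise transport cost

For independent copies $C_1,C_2$ of $C$, put
$$\mathcal T(\mu,g)=\mathbb E\,W_2^2(P_{C_1},P_{C_2}),\qquad \mathcal T_0(\mu,g)=\mathbb E\,W_2^2(P_C,\mu).$$
The first quantity is the cost of the limiting coupling in [1]. Convexity of $W_2^2$, the triangle inequality, comparison of means and the independent coupling give
$$\mathcal T_0\le\mathcal T\le4\mathcal T_0,\qquad 2\,\mathbb E\big|\mathbb E[X|C]-\mathbb EX\big|^2\le\mathcal T\le2\,\mathbb E|X-\mathbb EX|^2.\tag{1}$$

### 2.2 Assumptions on the data

We write $h$ for differential entropy, and $X_{-i}$ for $X$ without its $i$-th coordinate.

**(T)** For every probability measure $\nu$, $\;W_2^2(\nu,\mu)\le2K\,\mathrm{KL}(\nu\|\mu)$.

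**(N)** $X$ has a density, and $h(X_i|X_{-i})\ge\frac12\log(2\pi e\sigma^2)$ for every $i$.

Assumption (T) is Talagrand's inequality. It holds for $\gamma_n$ with $K=1$, follows from a logarithmic Sobolev inequality, and implies $\mathrm{Cov}(X)\preceq K\,\mathrm{Id}$. It is preserved by products, and an $L$-Lipschitz map multiplies $K$ by at most $L^2$ [2, 3, 4].

Assumption (N) says that no coordinate can be predicted from the others to a precision much better than $\sigma$. We set $\kappa=K/\sigma^2$, which is at least $1$ under (T) and (N). Both assumptions hold for $X=\Phi(\xi)+\sigma\xi'$, with $K=L^2+\sigma^2$, when $\xi,\xi'$ are independent standard Gaussians and $\Phi$ is $L$-Lipschitz.

## 3 Purpose and Method

Our purpose is to bound $\mathcal T$ uniformly over the coefficients of $g$. The upper bounds are proved in Appendix A and the lower bounds in Section 5.

### 3.1 Main results

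**Theorem 3.1 (Transport).** *Under (T) and (N),*
$$\mathcal T(\mu,g)\le AK\min\{n,\;km\log(2n\kappa)\}.$$
*Conversely, let $n\ge2$, $k,m\ge1$, and let $K,\sigma$ satisfy $\kappa\ge(100n)^6$. Then some $\mu$ satisfying (T) and (N) and some $g$ have*
$$\mathcal T(\mu,g)\ge aK\min\{n,\;km\log(2n\kappa)\}.$$

For nonconstant $g$, the mutual information $I(X;C)$ is infinite. The upper bound rests on the fact that a very small perturbation of $X$ makes it small. No concentration assumption is needed for this.

**Theorem 3.2 (Information).** *Assume (N) and $\mathbb E|X-\mathbb EX|^2\le R^2$. For every $\tau>0$,*
$$I\big(X+\tau Z;\,g(X)\big)\le AD\log\frac{2nDR}{\sigma}+\frac k2\log\Big(1+\frac{R^2}{\tau^2}\Big).$$

For Gaussian data the dimension disappears.

**Theorem 3.3 (Gaussian data).** *For all $n$ and $g$,*
$$\mathcal T(\gamma_n,g)\le A\,km\log(2km).$$

**Theorem 3.4 (Scalar conditions).** *For $k=1$,*
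$$a\,m^{2/3}\le\sup_{n,\,g}\mathcal T(\gamma_n,g)\le A\,m^{2/3}.$$

### 3.2 Intuition behind the proof

With $Y=X+\tau Z$, we have $I(Y;C)=h(C)-h(C|Y)$. We compare both entropies with the logarithm of the Jacobian of $g$. Lower bounds on entropy come from a change of variables. The difficulty is the upper bound: a small Jacobian makes each local image small, but different regions of $\mathbb R^n$ might have disjoint images.

To exclude this, consider an observer who knows $X+Z$. The observer draws an $n\times(k+1)$ Gaussian matrix $G$ and forms the complex quadric
$$\{X+Z+\mathrm iG\eta:\ \eta\in\mathbb C^{k+1},\ \textstyle\sum_j\eta_j^2=1\}.$$
In high dimension this set does not contain $X$. It nevertheless meets the complex fiber of $g$ through $X$, at a point with $|\eta|$ under control. The reason is that a complex curve, unlike a real fiber, cannot close up inside a ball.

Hence $C$ lies in the image of a known $k$-dimensional set. Bézout's theorem on that set costs a factor of order $m^k$, with no dependence on $n$.

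### 3.3 Guarantees for condition transfer

**Corollary 3.5.** *Assume (T) and (N). Let $\mathcal B$ be any applicable upper bound on $\mathcal T$ from Section 3.1, and draw all conditions independently from the law of $C$.*

1. *Pairwise OT changes every 1-Lipschitz feature vector by at most $\mathcal B$ in mean square. On average, at most $\mathcal B/\varepsilon^2$ coordinates move by more than $\varepsilon$.*
2. *The transfers $C_1\to C_2\to C_3$ and $C_1\to C_3$ of the same sample differ by at most $9\mathcal B$ in mean square.*
3. *One can realize $X=f(U,C)$, where $U\sim\mu$ is independent of $C$ and $\mathbb E|X-U|^2\le\mathcal B$.*

*Proof.* The first two claims follow from the definition of $\mathcal T$ and the triangle inequality. For the third, let $f(\cdot,c)$ be the Brenier map from $\mu$ to $P_c$, and use $\mathcal T_0\le\mathcal T$. ∎

By joint convexity of $W_2^2$, replacing $C$ by any function of $C$ and independent noise does not increase $\mathcal T$. The bounds therefore cover arbitrary scores computed from $k$ polynomial descriptors. They also extend to piecewise polynomial conditions.

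**Corollary 3.6.** *Assume (T), and let $X$ have a density for which each conditional density of $X_i$ given $X_{-i}$ is at most $1/\sigma$. Suppose $g$ is polynomial of degree at most $m$ on each cell of a Borel partition with $M$ cells. Then $\mathcal T\le AKkm\log(2+nM\kappa)$.*

For a ReLU network with $s$ hidden units, one may take $m=1$ and $M=2^s$.

## 4 Related Works

For a discrete condition, (T) and (1) immediately give $\mathcal T\le8K\,H(C)$. Theorem 3.1 replaces the entropy by the algebraic degree. Functional representations with an independent remainder were studied by Li and El Gamal [5], and Tabak and Trigila [6] construct such remainders by OT. Corollary 3.5 bounds the distance from the remainder to the data.

Gromov's waist theorem [7] gives one large fiber for every continuous map on Gaussian space. Alpert and Guth [8] showed on the sphere that, for $k\ge2$, most of the mass can lie on tiny fibers. Klartag [9] bounded the neighborhoods of the fibers of holomorphic maps on complex Gaussian space. Our results concern typical real fibers and the conditional measures on them.

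Carbery and Wright [10], Kane [11], and Kosov and Zhukova [12] prove that polynomial images are not too concentrated. Lemma A.5 below is an entropy form of Kane's Lemma 7 and uses his argument. For Gaussian data and $k=1$, these tools and the Poincaré inequality already yield a bound of order $m\log(2m)$.

Our main estimate, Proposition A.3, goes in the opposite direction: it shows that the image is not too spread out. Yomdin's quantitative Sard theorem [13] also bounds the size of images, but its constants grow exponentially with $n$. The averaging of a logarithm over hyperplanes in Lemma A.1 is the classical device behind Nevanlinna's first main theorem. The passage from entropy to transport along a diffusion is due to Otto and Villani [3]. To our knowledge, no bound on $\mathcal T$ of order less than $n$ was known for general polynomial maps with $k\ge2$.

## 5 Examples

### 5.1 The lower bound in Theorem 3.1

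Scale so that $K=1$, and put $\delta=\sigma^{1/3}\le1/(100n)$. Set
$$q=\lceil m/2\rceil,\qquad s=\Big\lfloor\frac q2\log\frac1\delta\Big\rfloor,\qquad r=\min\{\lfloor n/2\rfloor,\,ks\}.$$
Then $(3\delta)^q<3^{-s}$ and $r\ge a\min\{n,km\log(2n\kappa)\}$.

**The data.** Let $\psi$ clip each coordinate to $[-\delta,\delta]$. For independent $\xi\sim\gamma_r$ and $\xi'\sim\gamma_n$, put
$$X=\tfrac12(\xi,\psi(\xi),0)+\sigma\xi'.$$
This vector is centered and satisfies (T) and (N). Let $U_j=2X_{r+j}/\delta$. Outside an event of probability $r(\delta+4\delta^2)\le1/100$, we have $|\xi_j|\ge\delta$ and $|\xi'_{r+j}|\le1/(2\delta)$ for all $j\le r$. In that case $|U_j-\operatorname{sign}\xi_j|\le\delta$.

**The condition.** The odd polynomial
$$\chi(u)=\int_0^u(1-t^2)^{q-1}dt\Big/\int_0^1(1-t^2)^{q-1}dt$$
has degree $2q-1\le m$. Its denominator is at least $1/q$, so $|\chi(u)\mp1|\le(3\delta)^q$ when $|u\mp1|\le\delta$.

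Split $\{1,\dots,r\}$ into $k$ possibly empty blocks of size at most $s$. To a block $\{j_1,\dots,j_b\}$ assign the component $\sum_l3^{-l}\chi(U_{j_l})$ of $g$. Distinct sums $\sum_l\pm3^{-l}$ are at least $3^{-s}$ apart, and outside the exceptional event the error is less than $3^{-s}/2$.

**The cost.** Some function $\hat S(C)\in\{\pm1\}^r$ therefore equals $\operatorname{sign}\xi$ with probability at least $0.99$. Since $\mathbb EX_j^2\le1$,
$$\mathbb E[X_j\hat S_j]\ge(2\pi)^{-1/2}-2\sqrt{0.01}>1/6\qquad(j\le r).$$
By Cauchy–Schwarz and (1), $\mathcal T\ge r/18$. ∎

### 5.2 The lower bound in Theorem 3.4

Fix $L\ge1$, and let $p_L=\mathbb P(|Z_1|>L)$ and $n=\lfloor1/p_L\rfloor$. Then $\log n\le AL^2$. Let $X\sim\gamma_n$, and let $E_j$ be the event that $X_j\in[L+1/L,L+2/L]$ while $|X_i|\le L$ for all $i\ne j$. This interval has Gaussian measure at least $ap_L$, so $\mathbb P(\bigcup_jE_j)\ge a$.

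The Chebyshev polynomial $T_{\lceil L\rceil}(x/L)$ maps $[-L,L]$ into $[-1,1]$. It maps $[L+1/L,L+2/L]$ into $[2,28]$, because $1+\ell^2u\le T_\ell(1+u)\le\cosh(\ell\sqrt{2u})$ for $u\ge0$.

By the Bernstein–Walsh theorem [14], the function equal to $0$ on $[-1,1]$ and to $1$ on $[2,28]$ has uniform $\varepsilon$-approximations by polynomials of degree $A\log(1/\varepsilon)$. Take $\varepsilon=1/(4n^2)$ and compose with the Chebyshev polynomial. This gives a polynomial $\psi$ of degree at most $AL^3$.

Put $g(x)=\sum_jj\,\psi(x_j)$. On $E_j$ we have $|C-j|\le1/4$. Let $\hat\jmath(c)$ be the element of $\{1,\dots,n\}$ nearest to $c$. Comparing the $L^2$ norms of the coordinate $x_{\hat\jmath(c)}$ under $P_c$ and $\gamma_n$ gives
$$\sqrt{\mathcal T_0}\ge\big(\mathbb EX_{\hat\jmath(C)}^2\big)^{1/2}-1\ge aL-1.$$
For large $m$, take $L$ to be a small multiple of $m^{1/3}$. For bounded $m$, take $g=x_1$. ∎

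## 6 Discussion

**Role of the assumptions.** Without (T), a linear condition can distinguish two clusters at distance $\sqrt n$, and the cost is then of order $n$. Section 5.1 shows that (N) cannot be dropped, even for $k=m=1$. Averaging over conditions is also necessary, as $g(x)=|x|^2$ shows for $c$ near $0$. The results describe exact pairwise OT and do not bound the error of training with finite batches.

**Reconstruction from polynomial measurements.** By (1) and Theorem 3.3, every estimator of $X\sim\gamma_n$ from $g(X)$ has mean squared error at least $n-Akm\log(2km)$. This holds with exact real measurements and an arbitrary decoder.

**A remaining gap.** The cost is additive over independent blocks. The Gaussian worst case thus lies between $a\,km^{2/3}$ and $A\,km\log(2km)$. We have not determined its dependence on $m$ for $k\ge2$.

## 7 Conclusion

For concentrated data with a small amount of noise, a polynomial property can be changed exactly at a cost governed by its degree and its number of components. The ambient dimension enters at most logarithmically. When $km\log(2n\kappa)\ll n$, pairwise OT therefore preserves most of the sample and is approximately cycle consistent.

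# Technical Appendix

## A Theories

### A.1 Notations and standard facts

For complex vectors, $z\cdot w=\sum z_jw_j$ is bilinear and $|z|$ is the Hermitian norm. The real unit sphere in $\mathbb R^{k+1}$ is $\mathbb S^k$. For a $k$-element set $S$ of coordinates, $f_S=\det\partial_Sg$ is the corresponding Jacobian minor. We put
$$J(z)^2=\sum_S|f_S(z)|^2,\qquad J_\tau(x)^2=\mathbb E\,J(x+\tau Z+\mathrm i\tau Z')^2 .$$
We say that $g$ has *full rank* if $J\not\equiv0$. Since $\mathbb E\log(1+|C|)<\infty$, the entropies of $C$ below are well defined and less than $+\infty$.

We use the following facts.

- **(F1) Gibbs' inequality.** If $q(\cdot|v)\ge0$ has integral at most one, then $h(U|V)\le-\mathbb E\log q(U|V)$.
- **(F2) Bézout's inequality.** The number of nondegenerate solutions of a square polynomial system is at most the product of the degrees.
- **(F3) Change of variables.** Let $U$ have a density on $\mathbb R^k$ or $\mathbb S^k$. Let $\phi$ be a smooth map to $\mathbb R^k$ that is almost surely regular at $U$, with at most $M$ regular preimages of each point. The area formula gives $h(\phi(U))\ge h(U)+\mathbb E\log\operatorname{Jac}\phi(U)-\log M$.
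- **(F4) Carbery–Wright [10].** A nonzero real polynomial $f$ of degree at most $d$ satisfies $\gamma_n(|f|\le\varepsilon\|f\|_{L^2(\gamma_n)})\le Ad\,\varepsilon^{1/d}$.
- **(F5) Ornstein–Uhlenbeck flow [3, 15].** Let $\nu_t$ be the law of $e^{-t}V+\sqrt{1-e^{-2t}}Z$, where $V$ is square integrable and independent of $Z$. For $0<s<t$,
$$\mathrm{KL}(\nu_t\|\gamma_n)\le e^{-2(t-s)}\mathrm{KL}(\nu_s\|\gamma_n),\qquad W_2^2(\nu_s,\nu_t)\le(t-s)\,\mathrm{KL}(\nu_s\|\gamma_n).$$
- **(F6) Hypercontractivity [15].** Standard Gaussian vectors $V,V'$ with correlation $\rho\in[0,1]$ satisfy $\mathbb P(V\in E,V'\in E)\le\gamma_n(E)^{2/(1+\rho)}$.

### A.2 An upper bound on the entropy of a polynomial image

Let $Q=\{\eta\in\mathbb C^{k+1}:\eta\cdot\eta=1\}$ and $Q_t=Q\cap\{|\eta|\le t\}$. Let $G$ be an $n\times(k+1)$ standard Gaussian matrix independent of $X$ and $Z$.

**Lemma A.1.** *For every $x\in\mathbb R^n$ and $t>0$,*
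$$\mathbb P\big(g(x+Z+\mathrm iG\eta)\ne g(x)\text{ for all }\eta\in Q_t\big)\le3(k+2)^{1/4}t^{-1/2}.$$

*Proof.* Put $N=k+2$. For a fixed real $n\times N$ matrix $H$, define
$$\Gamma=\{\theta\in\mathbb C^N:\ \theta\cdot\theta=0,\ g(x+H\theta)=g(x)\}.$$
This set contains $0$ and is defined by $N-1$ equations. It therefore contains an irreducible algebraic curve $\Gamma_0$ through $0$.

Let $\lambda$ be the uniform probability on $\mathbb S^{N-1}$. Call $v\in\mathbb S^{N-1}$ *bad* if $v\cdot\theta\ne1$ for all $\theta\in\Gamma$ with $|\theta|\le t$. Let $B$ be a compact set of bad vectors with $\lambda(B)>0$. The function
$$u(\theta)=\frac1{\lambda(B)}\int_B\log|1-v\cdot\theta|\,d\lambda(v)$$
is pluriharmonic near $\Gamma\cap\{|\theta|\le t\}$, and $u(0)=0$.

The normalization of $\Gamma_0$ is a noncompact Riemann surface that maps properly to $\mathbb C^N$. The minimum principle on it gives $\theta\in\Gamma_0$ with $|\theta|=t$ and $u(\theta)\le0$. By Jensen's inequality,
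$$\lambda(B)\le\lambda(B)e^{-u(\theta)/2}\le\int_B|1-v\cdot\theta|^{-1/2}d\lambda\le\int|1-v\cdot\operatorname{Re}\theta|^{-1/2}d\lambda .$$
Since $\theta\cdot\theta=0$, we have $|\operatorname{Re}\theta|=t/\sqrt2$. As $N\ge3$, the variable $v\cdot\operatorname{Re}\theta$ has density at most $b=\sqrt N/t$. The last integral is then at most $2\sqrt{2b}$. By inner regularity, the bad vectors have measure at most $3N^{1/4}t^{-1/2}$.

Now take $H$ standard Gaussian, and let $O$ be an independent Haar orthogonal matrix with first column $v$. Then $HO$ is standard Gaussian, so we may write $HO=(Z,G)$. If $v$ is not bad, choose $\theta\in\Gamma$ with $|\theta|\le t$ and $v\cdot\theta=1$. Write $O^{\top}\theta=(1,\mathrm i\eta)$. Then $\eta\in Q_t$ and $H\theta=Z+\mathrm iG\eta$. ∎

**Lemma A.2.** *Let $F:\mathbb C^{k+1}\to\mathbb C^k$ be a complex polynomial map of degree at most $m$. Put $j_F(\eta)=\det(\nabla F_1,\dots,\nabla F_k,\eta)$, and let $\|j_F\|_2$ be its $L^2$ norm for the uniform probability on $\mathbb S^k$. For $t\ge1$,*
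$$\operatorname{vol}_k\big(F(Q_t)\cap\mathbb R^k\big)\le(At)^{3D}\|j_F\|_2 .$$

*Proof.* Let $\eta\in Q$, and let $w_1,\dots,w_k$ be tangent to $Q$ at $\eta$, so that $w_l\cdot\eta=0$. Multiplying determinants gives
$$\det\big(dF_i(w_l)\big)_{i,l}=j_F(\eta)\det(w_1,\dots,w_k,\eta).\tag{2}$$
Thus the critical points of $F|_Q$ are the zeros of $j_F$. By the algebraic Sard theorem, their image lies in a proper algebraic subset of $\mathbb C^k$, which meets $\mathbb R^k$ in a null set.

The other real values are taken on
$$\Sigma=\{\eta\in Q:\ j_F(\eta)\ne0,\ \operatorname{Im}F(\eta)=0\}.$$
This is a real $k$-manifold in $\mathbb R^{2k+2}$. It is cut out transversally by two quadratic equations and $k$ equations of degree at most $m$.

There are at most $4^{k+1}$ projections of $\Sigma$ onto coordinate $k$-planes. By (F2), each has at most $4m^k$ regular preimages of any point. By Cauchy–Binet, their Jacobians sum to at least one. The area formula gives
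$$\mathcal H^k(\Sigma\cap Q_t)\le4^{k+2}m^k(2t)^k.$$
By (2) and Hadamard's inequality, the Jacobian of $F:\Sigma\to\mathbb R^k$ is at most $t|j_F|$ on $\Sigma\cap Q_t$.

It remains to bound $j_F$, whose degree is at most $k(m-1)+1\le D$. Each $\eta\in Q_t$ has the form $w\cos(\mathrm is)+w'\sin(\mathrm is)$, with $w,w'$ real and orthonormal and $1\le e^s\le2t$. A trigonometric polynomial of degree $D$ is bounded at $\mathrm is$ by $e^{Ds}$ times its supremum on the real line. Hence
$$\sup_{Q_t}|j_F|\le(2t)^D\sup_{\mathbb S^k}|j_F|.$$

The polynomials of degree at most $D$ on $\mathbb S^k$ form a rotation-invariant space of dimension at most $2^{D+k+1}$. Its reproducing kernel equals this dimension on the diagonal, so $\sup_{\mathbb S^k}|j_F|^2\le2^{D+k+1}\|j_F\|_2^2$. Multiply these estimates, and use $m^k\le e^D$ and $D+k+1\le3D$. ∎

**Proposition A.3.** *Let $g$ have full rank, and let $X$ have a density and a finite second moment. For every $\tau>0$,*
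$$h(C\,|\,X+\tau Z)\le\mathbb E\log J_\tau(X)+k\log\tau+AD\log(2k).$$

*Proof.* By scaling we may take $\tau=1$. Put $Y=X+Z$ and $F(\eta)=g(Y+\mathrm iG\eta)$. For integers $l\ge0$, let $\Omega_l=F(Q_{2^l})\cap\mathbb R^k$. These sets depend only on $(Y,G)$. Full rank implies that $\|j_F\|_2>0$ almost surely.

Let $L$ be the least $l$ with $C\in\Omega_l$. Lemma A.1 gives $\mathbb EL\le A\log(2k)$. With the constant of Lemma A.2, the function
$$q(c\,|\,Y,G)=\sum_{l\ge0}\frac{2^{-l-1}\,\mathbf 1_{\Omega_l}(c)}{(A2^l)^{3D}\|j_F\|_2}$$
has integral at most one. By (F1),
$$h(C|Y)=h(C|Y,G)\le\mathbb E\log\|j_F\|_2+AD\log(2k).$$

Fix $\eta\in\mathbb S^k$ and a real orthonormal basis $w_1,\dots,w_k$ of $\eta^\perp$. The vector $G\eta$ and the matrix $G'=(Gw_1,\dots,Gw_k)$ are independent and standard Gaussian. By (2),
$$|j_F(\eta)|=\big|\det\big(\nabla g(Y+\mathrm iG\eta)\,G'\big)\big|.$$
The $k\times k$ minors of $G'$ are orthogonal in $L^2$, each with second moment $k!$. Cauchy–Binet therefore gives $\mathbb E[\|j_F\|_2^2\,|\,X]=k!\,J_1(X)^2$. Conditional Jensen's inequality finishes the proof. ∎

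### A.3 General data

For a polynomial $f$, put $\|f\|_*=\max_\alpha|\partial^\alpha f(0)|$. Taylor's formula gives $|f(z)|\le\|f\|_*e^{|z|_1}$, where $|z|_1=\sum_j|z_j|$.

**Lemma A.4.** *Assume (N) with $\sigma\le1$, and $\mathbb E|X|_1\le1$. Every nonzero real polynomial $f$ of degree $d\le D$ satisfies*
$$\mathbb E\log^+\frac{\|f\|_*}{|f(X)|}\le Ad\log\frac{2D}\sigma .$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Choose $i$ maximizing $\|\partial_if\|_*$. Then $\|f\|_*=\max\{|f(0)|,\|\partial_if\|_*\}$, and Taylor's formula gives $\|f\|_*\le|f(x)|+\|\partial_if\|_*e^{|x|_1}$. Hence, almost everywhere,
$$\log^+\frac{\|f\|_*}{|f|}\le\log2+|x|_1+\log^+\frac{\|\partial_if\|_*}{|\partial_if|}+\log^+\frac{|\partial_if|}{|f|}.$$
It suffices to bound the mean of the last term by $A\log(2D/\sigma)$.

For almost every $X_{-i}$, the restriction of $f$ to the $i$-th variable is nonzero and has at most $D$ complex roots. Let $\Delta(t)$ be the minimum of $1$ and the distances from $t$ to their real parts. Then
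$$|\partial_if/f|\le D/\Delta(X_i),\qquad\int e^{-|t|}\Delta(t)^{-1/2}dt\le2+4D.$$
By (N) and (F1),
$$\log\sigma\le h(X_i|X_{-i})\le\log(2+4D)+1-\tfrac12\,\mathbb E\log\frac1{\Delta(X_i)} .$$
This gives the required bound. ∎

**Proof of Theorem 3.2.** Assumption (N) implies $\sigma\le R$.

*Reductions.* We may assume full rank. Indeed, append an independent vector $X'\sim N(0,\sigma^2\mathrm{Id}_k)$ to $X$, and use the full-rank map $g(x)+\varepsilon x'$. This replaces $n$ by $n+k$ and $R^2$ by at most $(k+1)R^2$, which affects only $A$. Data processing and the lower semicontinuity of mutual information under weak convergence then give the claim as $\varepsilon\to0$.

The statement is invariant under translation and joint scaling of $X,R,\sigma,\tau$. We may therefore take $\mathbb EX=0$ and $R=1/(nD)$, so that $\mathbb E|X|_1\le1$. Put
$$\Lambda=\log(2nDR/\sigma)=\log(2/\sigma)\ge\log(2nD).$$
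Choose $S$ maximizing $\|f_S\|_*$, and call this maximum $M$.

*Upper bound on $h(C)$.* We have $J(z)^2\le n^kM^2e^{2|z|_1}$. Jensen's inequality gives
$$\mathbb Ee^{2R(|Z|_1+|Z'|_1)}\le(\mathbb Ee^{2|Z_1|})^{2nR}\le A.$$
Hence $\mathbb E\log J_R(X)\le\log M+\frac k2\log n+A$. Also $I(X+RZ;C)\le I(X+RZ;X)\le\frac12$. Proposition A.3, with noise level $R\le1$, yields
$$h(C)\le\log M+AD\Lambda.\tag{3}$$

*Lower bound on $h(C|Y)$, where $Y=X+\tau Z$.* The chain rule and (N) give $h(X_S|X_{-S})\ge k\log\sigma$. The Gaussian channel bound gives
$$I(X_S;Y|X_{-S})=I(X_S;Y_S|X_{-S})\le\tfrac k2\log(1+R^2/\tau^2).$$
Condition on $(Y,X_{-S})$, and apply (F2), (F3) and Lemma A.4:
$$\begin{aligned}h(C|Y)&\ge h(X_S|Y,X_{-S})+\mathbb E\log|f_S(X)|-k\log m\\&\ge\log M-AD\Lambda-\tfrac k2\log(1+R^2/\tau^2).\end{aligned}$$
Subtracting this from (3) proves the theorem. ∎

**Proof of the upper bound in Theorem 3.1.** Scale so that $K=1$. Then $R^2=n$ is admissible, and $\mathcal T\le2n$ by (1). We may therefore assume $D\le n$.

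Let $Y=X+Z/\sqrt n$. Denote its law by $\mu'$ and its law given $C=c$ by $P_c'$. Then $W_2(P_c,\mu)\le W_2(P'_c,\mu')+2$, and $\mu'$ satisfies (T) with constant $2$. Since $\mathbb E\,\mathrm{KL}(P'_C\|\mu')=I(Y;C)$,
$$\mathcal T_0\le8+8\,I(Y;C).\tag{4}$$
Theorem 3.2 bounds the right side by $AD\log(2n\kappa)$. ∎

**Proof of Corollary 3.6.** Again take $K=1$ and $D\le n$. Let $E$ be a cell of probability $p>0$. Given $X\in E$, the total variance is at most $n/p$. The conditional density of $X_i$ given $X_{-i}$ is then at most $1/(\sigma\,\mathbb P(E|X_{-i}))$.

Since $\mathbb E[\mathbb P(E|X_{-i})^{-1}\,|\,E]\le1/p$, Jensen's inequality shows that the conditioned law satisfies (N) with parameter $\sigma p/\sqrt{2\pi e}$. Theorem 3.2 gives $I(Y;C\,|\,X\in E)\le AD\log(2+n\kappa/p)$. Average over the cells, add the entropy of the cell label, which is at most $\log M$, and apply (4). ∎

### A.4 Gaussian data

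From now on $X\sim\gamma_n$. Put
$$s_t=\sqrt{1-e^{-2t}},\qquad Y_t=e^{-t}X+s_tZ,\qquad I(t)=I(Y_t;C).$$
Apply (F5) to each $P_c$ on the time intervals $[2^{-l},2^{1-l}]$, and Talagrand's inequality at time $1$. Minkowski's inequality gives
$$\sqrt{\mathcal T_0}\le\sqrt{2I(1)}+\sum_{l\ge1}\sqrt{2^{-l}I(2^{-l})}.$$
In particular, for $b\ge0$,
$$I(t)\le b+k\log(1/s_t)\ \text{ for all }t\in(0,1]\quad\Longrightarrow\quad\mathcal T\le A(b+k).\tag{5}$$

**Lemma A.5** (after Kane [11]). *If $g$ has full rank, then for $t>0$,*
$$h(C|Y_t)\ge\mathbb E\log J(X)+k\log s_t-Ak\log(2km).$$

*Proof.* We have $X=e^{-t}Y_t+s_t\xi$, with $\xi$ standard Gaussian and independent of $Y_t$. Realize $\xi$ as $H\vartheta$, where $H$ is an $n\times(k+1)$ standard Gaussian matrix, $\vartheta$ is uniform on $\mathbb S^k$, and $Y_t,H,\vartheta$ are independent.

Given $(Y_t,H)$, the map $\vartheta\mapsto C$ has at most $2m^k$ regular preimages of each point. Given $X$, its Jacobian has the law of $s_t^kJ(X)|\det H_k|$, where $H_k$ is a $k\times k$ standard Gaussian matrix. This determinant is a product of $k$ chi variables in absolute value, so $\mathbb E\log|\det H_k|\ge-k$. Also $h(\vartheta)=\log\mathcal H^k(\mathbb S^k)\ge-Ak\log(2k)$. Apply (F3). ∎

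**Proof of Theorem 3.3.** We verify the hypothesis of (5). As in the proof of Theorem 3.2, we may assume full rank.

The monomials in $\zeta=Z+\mathrm iZ'$ are orthogonal, with $\mathbb E|\zeta^\alpha|^2=2^{|\alpha|}\alpha!$. For a real polynomial $f$ of degree at most $D$, the Taylor and Hermite expansions give
$$\mathbb E|f(X+\zeta)|^2=\sum_\alpha\frac{2^{|\alpha|}}{\alpha!}\mathbb E|\partial^\alpha f(X)|^2\le\sum_j2^j\binom Dj\mathbb Ef(X)^2=3^D\,\mathbb Ef(X)^2.$$
Summing over the minors yields $\mathbb EJ_1(X)^2\le3^D\,\mathbb EJ(X)^2$. Integrating (F4) for the polynomial $J^2$ gives
$$\tfrac12\log\mathbb EJ(X)^2\le\mathbb E\log J(X)+AD\log(2D).$$

Let $t_0=\frac12\log2$, so that $Y_{t_0}$ is a multiple of $X+Z$. Proposition A.3 and Lemma A.5 now show that, for all $t>0$,
$$I(t)-I(t_0)=h(C|Y_{t_0})-h(C|Y_t)\le AD\log(2D)+k\log(1/s_t).\tag{6}$$
The quantities $I(t)$ are finite, and (F5) gives $I(t_0/2)\ge\sqrt2\,I(t_0)$. Taking $t=t_0/2$ in (6) therefore yields $I(t_0)\le AD\log(2D)$. Substitute this into (6) and apply (5). ∎

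### A.5 The sharp exponent for scalar conditions

**Lemma A.6.** *Let $f$ be a nonzero trigonometric polynomial of degree at most $m$, and let $\theta$ be uniform on the circle. For $0<\tau\le1/2$ and $r>0$,*
$$\mathbb P\Big(\sup_{0\le u\le\tau}|f(\theta+u)|>e^r|f(\theta)|\Big)\le Am\tau/r .$$

*Proof.* By reflecting zeros, write $|f(\theta)|=|q(e^{\mathrm i\theta})|$, where $q$ is a polynomial of degree at most $2m$ with no zeros in the open unit disc. Put $\rho=1-\tau$. For $|z|\ge1$ we have $|e^{\mathrm i\theta}-z|\le\rho^{-1}|\rho e^{\mathrm i\theta}-z|$. Hence
$$U(\theta):=\log|q(\rho e^{\mathrm i\theta})|+2m\log(1/\rho)-\log|f(\theta)|\ge0 .$$
By Jensen's formula, $\mathbb EU=2m\log(1/\rho)\le4m\tau$.

The function $\Psi(w)=2m-wq'(w)/q(w)$ has positive real part in the disc, and $\Psi(0)=2m$. Kolmogorov's weak-type inequality for conjugate functions gives $\mathbb P(|\Psi(\rho e^{\mathrm i\theta})|>y)\le Am/y$.

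The Schwarz lemma gives $|\Psi'|\le2|\Psi|/(1-|w|^2)$. So $|\Psi|$ changes by a factor of at most $e^2$ along an arc of angle $\tau$ on $|w|=\rho$. Since $\partial_\theta\log|q(\rho e^{\mathrm i\theta})|=\operatorname{Im}\Psi(\rho e^{\mathrm i\theta})$ and $U(\theta+u)\ge0$,
$$\log|f(\theta+u)|-\log|f(\theta)|\le U(\theta)+e^2\tau|\Psi(\rho e^{\mathrm i\theta})|\qquad(0\le u\le\tau).$$
Apply Markov's inequality to the first term and the weak-type bound to the second. ∎

**Proof of the upper bound in Theorem 3.4.** We may assume that $g$ is nonconstant, with $\mathbb EC=0$ and $\mathbb EC^2=1$. Let $p$ be the density of $C$. By Lemma A.5 and (5), it suffices to prove
$$h(C)\le\mathbb E\log|\nabla g(X)|+Am^{2/3}.\tag{7}$$

Put $X^\theta=X\cos\theta+Z\sin\theta$ and $f(\theta)=\frac d{d\theta}g(X^\theta)$. This is a stationary random trigonometric polynomial of degree at most $m$, and $f(0)=\nabla g(X)\cdot Z$. Let $V=-\log(p(C)|f(0)|)$. Since $\mathbb E\log|Z_1|<0$, inequality (7) follows from $\mathbb EV\le Am^{2/3}$.

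Fix $r\ge m^{2/3}$, so that $m\le e^r$, and fix $0<\tau\le1/2$. Divide $\mathbb R$ into $N=\lceil e^r\rceil$ intervals of equal probability under $p$. Let $d(c)$ be the distance from $c$ to the set consisting of $0$ and the $N-1$ endpoints. We exclude three events.

*First event: $p(C)d(C)\le e^{-4r}$.* Chebyshev's inequality gives $\mathbb P(d(C)>e^r)\le e^{-2r}$, and (F4) gives $\mathbb P(d(C)<e^{-4rm})\le ANme^{-4r}$. The rest of the event has probability at most
$$\int_{e^{-4rm}\le d(c)\le e^r}\frac{e^{-4r}}{d(c)}\,dc\le2N(4m+1)r\,e^{-4r}.$$
The total is at most $Ae^{-r}$.

*Second event: $C$ and $g(X^\tau)$ lie in the same interval.* By (F6), this has probability at most $N^{-\tan^2(\tau/2)}\le e^{-r\tau^2/4}$.

*Third event: $\sup_{[0,\tau]}|f|>e^r|f(0)|$.* By stationarity and Lemma A.6, this has probability at most $Am\tau/r$.

Outside these events,
$$e^{-4r}/p(C)<d(C)\le|g(X^\tau)-C|\le e^r|f(0)|,$$
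so $V\le5r$. For $u\ge1$, choose $r=um^{2/3}$ and $\tau=\frac12m^{-1/3}u^{-1/4}$. Then
$$\mathbb P(V>5um^{2/3})\le Ae^{-u}+e^{-\sqrt u/16}+Au^{-5/4}.$$
The right side is integrable over $u\ge1$. Hence $\mathbb EV\le Am^{2/3}$, which proves (7). ∎
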